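# THE INTEGER LAG SETS THAT ADMIT A LINEAR MATRIX TEST IN SPECTRAL ESTIMATION ON THE TORUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a time series with consecutive lags, Ben-Tal, Borwein, and Teboulle [*SIAM J. Control Optim.*, 26 (1988), pp. 985–996] reduce the constraint qualification of $L_p$ spectral estimation to positive definiteness of a Toeplitz matrix. This paper determines how far that result extends, for finite symmetric lag sets in $\mathbb Z^n$ and spectral support $[-\pi,\pi]^n$. The constraint qualification is equivalent to positive definiteness of some matrix, of any finite size, that is linear in the correlations if and only if the lag set is a direct sum of sets from an explicit list. The list consists of the arithmetic progressions, four families of planar strips, a diamond of 13 points, and a rhombic dodecahedron of 15 points. In particular, no irreducible lag set of rank four or more has such a test.

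**Key words.** spectral estimation, constraint qualifications, trigonometric moment problems, spectrahedra, orbitopes

**AMS (MOS) subject classifications.** 42A70, 52A20, 90C22

## 1. Introduction

Let $\Delta\subset\mathbb Z^n$ be finite, with $0\in\Delta=-\Delta$, and let $K=[-\pi,\pi]^n$. The $L_p$ spectral estimation problem asks for the nonnegative density $s$ of least norm satisfying

$$r(\delta)=\int_K e^{\mathrm i\delta\cdot x}s(x)\,dx,\qquad \delta\in\Delta. \tag{1.1}$$

Ben-Tal, Borwein, and Teboulle [2] solve it by duality under the Borwein–Wolkowicz constraint qualification (BWCQ). By [2, Cor. 3.1], (BWCQ) holds exactly when $r$ is interior to the cone $E$ of correlation vectors of nonnegative measures. They point out that this can be hard to verify. For $\Delta=\{-m,\dots,m\}$ they replace it by positive definiteness of a Toeplitz matrix [2, Thm. 5.1]. We ask which other lag sets allow such a replacement.

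Most earlier work concerns one prescribed matrix, $M_\Lambda(r)=[r(\lambda-\lambda')]_{\lambda,\lambda'\in\Lambda}$, where $\Delta=\Lambda-\Lambda$. This test fails for large squares (see Rudin [9]). The sets $\Lambda$ for which it works were determined by Gabardo [4] on the line and by Bakonyi and Nævdal [1] in the plane. Their results leave open whether another matrix might succeed.

Allowing every matrix amounts to asking whether $E$, the cone over a torus orbitope in the sense of Sanyal, Sottile, and Sturmfels [10], is a spectrahedron. Sinn [12] settled this for two positive lags on the line and for the Barvinok–Novik orbitopes. Qian and Zhang [7] treat rectangular grids, where they also exclude descriptions with auxiliary variables outside the classical cases.

We answer the question for every $\Delta\subset\mathbb Z^n$. Besides the sets arising from [1], the answer includes two further families of strips and two exceptional sets, for which several matrices $M_\Lambda$ are used together.

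In § 2 we state the classification, and in § 3 we derive necessary conditions. These are applied to time series in § 4, to the plane in § 5, and to higher dimensions in § 6. Sufficiency is proved in § 7 and the Appendix.

## 2. Matrix tests and their properties

The nonzero elements of $\Delta$ are called *lags*. We identify two lag sets when an isomorphism of the groups they generate carries one onto the other. A *direct sum* is a union of lag sets with independent linear spans. A set is *irreducible* if it is not a direct sum of two nonzero sets. A *clique* is a set $\Lambda$ with $\Lambda-\Lambda\subset\Delta$. Up to translation there are finitely many cliques.

**THEOREM 2.1.** *Let $\Delta\subset\mathbb Z^n$ be finite, with $0\in\Delta=-\Delta$, and let $K=[-\pi,\pi]^n$. The following statements are equivalent:*

(a) *There is a linear map $A$ into Hermitian matrices such that $\operatorname{int}E=\{r:A(r)\succ0\}$.*

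(b) *$\operatorname{int}E=\{r:M_\Lambda(r)\succ0\text{ for every clique }\Lambda\}$.*

(c) *$\Delta$ is a direct sum of sets of the following kinds:*

- *a segment $\{-m,\dots,m\}$;*
- *a strip $S(m,\ell)=\{(i,0):|i|\le m\}\cup\pm\{(i,1):0\le i<\ell\}$, where $m\ge1$, $\ell\ge2$, and $2m-1\le\ell\le2m+2$;*
- *the diamond $\{(i,j):|i|+|j|\le2\}$;*
- *the rhombic dodecahedron $\mathcal D=\{0,1\}^3\cup-\{0,1\}^3$.*

Block diagonal matrices show that (b) implies (a). We prove that (a) implies (c) in §§ 3–6, and that (c) implies (b) in § 7.

Quotients will introduce torsion, so let $\Delta$ be a finite symmetric set, containing $0$, that generates an arbitrary abelian group $\Gamma=\langle\Delta\rangle$. Let $T$ be the dual group, with characters $\chi_\delta$, and let $L^\perp\subset T$ be the annihilator of a subgroup $L$. Linear and affine notions refer to $\Gamma\otimes\mathbb R$. In particular $\nabla\chi_\delta=\mathrm i\delta\chi_\delta$.

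Let $V$ be the space of real trigonometric polynomials with frequencies in $\Delta$, and let $Q$ be its cone of nonnegative elements. We regard $E$ as the dual cone of $Q$ in $V^*$. Call $\Delta$ *testable* if (a) holds. Equivalently, $E=\{r:A(r)\succeq0\}$ for some linear $A$, since a common kernel can be removed.

The nonempty sets $\Delta\cap(\delta+L)$ are the *classes modulo $L$*. We write $R_C$ for the part of a polynomial $R$ with frequencies in a class $C$.

Part (c) of the next lemma is a standard strengthening of the facial exposedness of spectrahedra [8].

**LEMMA 2.1.** *Let $\Delta$ be testable.*

(a) *The restriction $\Delta\cap L$ is testable for every subgroup $L$.*

(b) *If $L$ is generated by lags, the image of $\Delta$ in $\Gamma/L$, called the contraction by $L$, is testable.*

(c) *Let $Z$ be the zero set of some $P\in Q$. Every $R\in V$ that is nonnegative on $Z$ agrees on $Z$ with some $\tilde R\in Q$.*

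*Proof.* (a) Averaging measures over $L^\perp$ identifies the cone of $\Delta\cap L$ with the section of $E$ on which $r(\delta)=0$ for $\delta\notin L$.

(b) The polynomial $P=\sum_{\delta\in\Delta\cap L}(1-\operatorname{Re}\chi_\delta)$ has zero set $L^\perp$. The cone of the contraction is therefore the section $r(P)=0$.

(c) Let $F=\{r\in E:r(P)=0\}$, and let $U$ be the range of $A$ at a relative interior point of $F$. Within its span, $F$ is defined by the strictly feasible inequality $A(r)|_U\succeq0$. Semidefinite duality gives $Y\succeq0$ with $r(R)=\operatorname{tr}YA(r)$ on $F$. Put

$$\tilde R(x)=\operatorname{tr}YA(\mathrm{ev}_x), \tag{2.1}$$

where $\mathrm{ev}_x$ is evaluation at $x$. □

We call $\tilde R$ an *extension* of $R$. Its gradient vanishes wherever $R$ vanishes on $Z$.

## 3. Necessary conditions

Throughout this section $\Delta$ is testable. Except in Lemma 3.1, $\Gamma$ is torsion free. A *triangle* is a set $\{0,\pm e,\pm f,\pm(e+f)\}$ with $e,f$ independent, that is, a copy of $S(1,2)$.

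**LEMMA 3.1.** *If $L$ has finite index and is generated by lags, then the affine hull of every class modulo $L$ contains $0$.*

*Proof.* Let $W$ be the restriction of $V$ to the finite group $L^\perp$. The extreme rays of the nonnegative cone of $W$ span $W$. So one of them, $u$, has a nonzero Fourier coefficient at the given class $C$. Extend $u$ to $R=\sum c_\delta\chi_\delta\in Q$.

Each partial derivative of $R$ restricts to an element of $W$ that vanishes wherever $u$ does. By extremality, $\nabla R=u\xi$ on $L^\perp$ for a real vector $\xi$. Hence $\sum_Cc_\delta\delta=-\mathrm i\xi\sum_Cc_\delta$. Divide by $\sum_Cc_\delta$ and take real parts. □

**LEMMA 3.2.** *Suppose that $\bigcup_{i=1}^k(y_i+L^\perp)$ is the zero set of an element of $Q$. Suppose also that some $a\in V$ with frequencies in $L$, and some complex polynomial $b$ with frequencies in a class $C$, both take the values $0,\dots,0,1$ at $y_1,\dots,y_k$. Then $b$ can be chosen with zero gradient at $y_1,\dots,y_{k-1}$.*

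*Proof.* The polynomial $R=a+\operatorname{Re}b$ is nonnegative on the cosets. Its extension vanishes to second order on the first $k-1$ of them. Fourier decomposition along $L^\perp$ shows that $\tilde R_C$ does too, and that $\tilde R_C(y_k)=R_C(y_k)\neq0$. □

**COROLLARY 3.1.**

(a) *If $v,2v,\dots,mv$ are lags, every class modulo $\mathbb Zv$ has either one element or at least $2m-1$.*

(b) *If a triangle in $\Delta$ generates $L$, every class modulo $L$ is a singleton or is affinely dependent.*

(c) *If moreover $L$ has finite index and every coset meets $\Delta$, then at most one class has a space of affine dependencies of dimension at most one.*

*Proof.* (a) Suppose $k=\min(|C|,m)\ge2$. A nonzero exponential sum with $N$ prescribed frequencies has at most $N-1$ zeros, counted with multiplicity, in a sufficiently short interval. Choose distinct nearby $\theta_1,\dots,\theta_k$ and apply Lemma 3.2 to the zero set of $\prod(1-\cos(v\cdot x-\theta_i))$. This gives $|C|\ge2k-1$, which forces $k=m$.

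(b) For generic $y$, choose $p=c_0+c_1\chi_e+c_2\chi_{e+f}\ne0$ vanishing at $0$ and $y$. All the $c_i$ are nonzero. Two distinct circles meet at most twice, so $|p|^2\in Q$ has zero set $L^\perp\cup(y+L^\perp)$. If $|C|\ge2$, Lemma 3.2 gives a nonzero polynomial on $C$ with a double zero at $0$. Its coefficients are an affine dependency.

(c) By Lemma 3.1 no class is a singleton. Choose $b_C$ on each class with $b_C(0)=0$ and $b_C(y)=1$. On the zero set in (b), $R=\operatorname{Re}\sum b_C$ is positive at $y$ and zero elsewhere. Consequently every $\tilde R_C$ has a double zero at $0$ and value $1$ at $y$, and $\nabla\tilde R_C(y)$ is independent of $C$.

If two classes had dependency spaces spanned by $b$ and $b'$, we would have $\nabla b/b=\nabla b'/b'$ at generic $y$. Then $b/b'$ would be constant, although $b$ and $b'$ have disjoint frequencies. □

A *flat* is the intersection of $\Delta$ with a linear subspace.

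**LEMMA 3.3.** *Let $F$ be a flat. If all classes modulo $L=\langle F\rangle$ other than $F$ are singletons, then $F$ and $\Delta\setminus F$ have independent spans.*

*Proof.* Otherwise take a minimal family $\delta_1,\dots,\delta_k\in\Delta\setminus F$ whose span meets that of $F$ nontrivially. The integer relations among the $\delta_i$ modulo $L$ have a single generator $(n_i)$, and $\gamma=\sum n_i\delta_i\ne0$. Changing signs, we may take $n_i>0$. The singleton hypothesis gives $N=\sum n_i\ge3$. Put

$$u=\sum n_i(1-\cos\psi_i),\qquad \psi_i=\delta_i\cdot x+\pi/N.$$

As $x$ ranges over $L^\perp$, $\psi$ ranges over $\sum n_i\psi_i\equiv\pi\pmod{2\pi}$. At a minimizer all the $\sin\psi_i$ have a common value $\kappa$. If $\kappa=0$, some $\psi_i$ equals $\pi$, so $u\ge2>N(1-\cos(\pi/N))=u(0)$. Hence $\kappa\neq0$. As $-\psi$ is also a minimizer, $\nabla u$ takes both values $\pm\kappa\gamma$ at minimizers.

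An extension of $u-\min_{L^\perp}u$ differs from $u$ only in frequencies from $L$, because the other classes are singletons. The difference has constant gradient on $L^\perp$, so it cannot cancel both values. □

**LEMMA 3.4.** *Let $e,f$ be independent lags, and let $C$ be a class modulo $L=\langle e,f\rangle$ lying outside their span. If $C$ is not collinear, two of its points differ by a multiple of $e$.*

*Proof.* Otherwise $C$ contains noncollinear points $\delta_1,\delta_2,\delta_3$ with distinct $f$-coordinates $j_i$. Choose $b=\sum b_i\chi_{\delta_i}\neq0$ with $\sum b_i=\sum b_ij_i=0$. For large $c$, the polynomial $R=c(1-\operatorname{Re}\chi_f)+2\operatorname{Re}b$ is nonnegative on $\ker\chi_e$ and zero on $L^\perp$. Since $C$ injects into $\Gamma/\mathbb Ze$, its extension has $\tilde R_C=b$. Thus $\sum b_i\delta_i=0$, a contradiction. □

The localization in the next proof is Scheiderer's method [11], applied to a polynomial chosen to fit few frequencies.

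**LEMMA 3.5.** *Suppose $\Gamma$ has rank two. There are no independent $v,w$ and $k\in\{0,\pm1\}$ such that $\Delta$ contains $2w+kv$ and all $iv+jw$ with $|i|\le2$, $|j|\le1$.*

*Proof.* Consider

$$\begin{aligned}N_0(X,Y)&=(Y-2)^2(Y-3)^2+2X^2Y(3Y-5)+X^4Y^2\\&=\big((Y-2)(Y-3)-X^2Y\big)^2+2X^2Y(Y-1)^2.\end{aligned}$$

The first expression is nonnegative for $Y\le0$ and the second for $Y\ge0$. Suppose $N_0=\sum f_i^2$. Its Newton polygon confines the $f_i$ to the span of $1,Y,Y^2,XY,X^2Y$. They vanish at $(0,2)$, $(0,3)$, and $(\pm\sqrt2,1)$, so they are multiples of $(Y-2)(Y-3)-X^2Y$. This is impossible. Thus $N(X,Y)=N_0(X,Y+5/2)$ is nonnegative, is not a sum of squares, and has no $Y^3$ term.

Suppose $v,w,k$ exist. Reduce $\xi=v\cdot x$ and $\eta=w\cdot x$ to $[-\pi,\pi]$, and put

$$X=\varepsilon^{-2}\sin(\xi/2),\qquad Y=\varepsilon^{-1}\sin(\eta/2),\qquad \Psi=Y^4+(1+X^4)(1+Y^2).$$

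In $N+\sqrt\varepsilon\,\Psi$, replace each first power of $Y$ by $Y\cos(\eta/2)=Y+O(\varepsilon Y^2)$, and replace $Y^4$ by

$$\varepsilon^{-4}\sin^2\frac\eta2\,\sin^2\frac{\eta+k\xi}2=Y^2\big(Y+O(\varepsilon|X|)\big)^2.$$

The result $P_\varepsilon$ lies in $V$ and equals $N+\sqrt\varepsilon\,\Psi+O(\varepsilon\Psi)$ uniformly. So $P_\varepsilon\in Q$ for small $\varepsilon$.

Near a point of maximal rank, $A(\mathrm{ev}_x)^{1/2}$ is analytic. By (2.1) with $Z=T$ and the translation invariance of $Q$, every element of $Q$ is then a sum of squares from one finite-dimensional space of real analytic germs at $0$.

Give $\sin(\xi/2)$ and $\sin(\eta/2)$ the weights $2$ and $1$, and choose a basis of this space with independent lowest-weight parts. After multiplication by powers of $\varepsilon$, the basis converges locally uniformly in $(X,Y)$ to independent polynomials. Since $P_\varepsilon\to N$, the positive semidefinite Gram matrices of $P_\varepsilon$ in the rescaled bases are bounded. A limit point writes $N$ as a sum of squares, a contradiction. □

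**LEMMA 3.6.** *The set $\{0,\pm2e_1,\pm2e_2\}\cup\{\pm e_i\pm e_j:i<j\}\subset\mathbb Z^3$ is not testable, with or without the additional lags $\pm2e_3$.*

*Proof.* Write $c_i=\cos x_i$ and $s_i=\sin x_i$. The polynomial

$$\prod(1+c_i)+\prod(1-c_i)=2(1+c_1c_2+c_1c_3+c_2c_3)$$

lies in $Q$. Up to the period $(\pi,\pi,\pi)$, its zero set consists of the circles $(x_1,0,\pi)$, $(\pi,x_2,0)$, and $(0,\pi,x_3)$. On these circles

$$R=1+2s_1(c_2-c_3)+2s_2(c_3-c_1)+\tfrac12s_3(c_1-c_2)+4s_1^2+4s_2^2$$

equals $(1+2s_1)^2$, $(1+2s_2)^2$, and $1+s_3$, respectively.

An extension $\tilde R$ is a constant plus a quadratic form in $(c,s)$. Let $\beta_i$ be its coefficient of $s_3c_i$. The vanishing of $\partial\tilde R/\partial x_3$ at the two points of the first circle with $s_1=-\frac12$ gives $\beta_1=0$. Likewise $\beta_2=0$. On the third circle the odd part of $\tilde R$ is then $\beta_3s_3c_3$, whereas it must be $s_3$. □

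## 4. The time series case

**THEOREM 4.1.** *Let $\Gamma$ have rank one and let $h:\Gamma\to\mathbb Z$ be a surjective homomorphism. If $\Delta$ is testable and no lag has finite order, then for some $N$,*

$$\Delta=\{0\}\cup\{\gamma\in\Gamma:0<|h(\gamma)|\le N\}.$$

*In particular, a testable subset of $\mathbb Z$ is an arithmetic progression.*

*Proof.* Let $d$ be a lag with $N=h(d)$ maximal. Put $H=\ker\chi_d$, $P=1-\operatorname{Re}\chi_d$, and $W=V|_H$. A nonzero class modulo $\mathbb Zd$ has at least two elements by Lemma 3.1. It cannot have three, since one would have finite order. It therefore suffices to prove that $W$ is an algebra, for then the cosets meeting $\Delta$ form a subgroup and so exhaust $\Gamma/\mathbb Zd$.

The map $R\mapsto(R|_H,R'|_H)$ is onto $W\times W$, with kernel $\mathbb RP$. Complete it to coordinates $(w,u,\alpha)$ on $V$ in which $P=(0,0,1)$. Let $(\rho,\sigma,\tau)$ be the dual coordinates.

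Fix $\rho$ given by a strictly positive measure on $H$ and lying in no proper subspace spanned by point evaluations. Let $\Pi$ be the polytope of nonnegative measures on $H$ representing $\rho$. Each $\lambda\in\Pi$ defines a positive definite form on $W$ and an ellipsoid in $W^*$:

$$q_\lambda(u)=\frac2{N^2}\int u^2\,d\lambda,\qquad J_\lambda=\{\sigma:\sigma(u)^2\le q_\lambda(u)\text{ for all }u\}.$$

Split matrices along the range and kernel of $A(\rho,0,0)$, and call its range block $A_0$. Every $A(\rho',0,0)$ annihilates the kernel, because $A(\rho\pm t\rho',0,0)\succeq0$ for small $t$. Let $B(\sigma)$ be the off-diagonal block of $A(0,\sigma,0)$, and let $C_0$ be the kernel block of $A(0,0,1)$.

Moving the mass of $\lambda$ at each $x\in H$ by $\varepsilon v(x)$ produces a point

$$\big(\rho+o(1),\ \varepsilon\sigma+o(\varepsilon),\ \varepsilon^2\tau+o(\varepsilon^2)\big)\in E,\qquad \sigma(u)=\int uv\,d\lambda,\quad \tau=\frac{N^2}2\int v^2d\lambda. \tag{4.1}$$

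Every $\sigma$ occurs here with both signs, so the kernel block of $A(0,\sigma,0)$ is zero. Evaluating $A$ at Haar measure now shows that $C_0\succ0$. Dividing the kernel rows and columns by $\varepsilon$ and taking limits in (4.1), we obtain

$$J_\lambda\subset J:=\{\sigma:C_0-B(\sigma)^*A_0^{-1}B(\sigma)\succeq0\}. \tag{4.2}$$

Conversely, if $\sigma\in\operatorname{int}J$, the matrix in (4.2) is positive definite. So for small $\varepsilon$ a nonnegative measure $\mu_\varepsilon$ represents $(\rho,\varepsilon\sigma,\varepsilon^2)$. A subsequence converges weakly to some $\lambda\in\Pi$. For $R=(0,u,0)$ the function $R^2/P$ extends continuously across $H$, and Cauchy–Schwarz gives

$$\sigma(u)^2\le\int (R^2/P)\,d\mu_\varepsilon\to q_\lambda(u).$$

Thus $J$ has support function $\max_{\lambda\in\Pi}\sqrt{q_\lambda}$.

One vertex $\lambda$ of $\Pi$ attains this maximum on an open set of $u$. Hence an open part of $\partial J_\lambda$ lies in $\partial J$. The determinant of the matrix in (4.2) vanishes there, and so on all of $\partial J_\lambda$. It is positive on $\operatorname{int}J$, so $J=J_\lambda$.

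It follows that $q_{\lambda'}\le q_\lambda$ for all $\lambda'\in\Pi$. These forms have equal traces in the basis of characters, so they coincide. As $\Pi$ contains a strictly positive measure, every signed measure annihilating $W$ also annihilates $u^2$ for $u\in W$. Therefore $W$ is an algebra. □

## 5. The planar case

A *cross* is a direct sum of two nonzero segments. Crosses, the strips of Theorem 2.1, and the diamond are called *listed*. Strips and the diamond contain all lattice points of their convex hulls, and they contain a triangle generating the lattice.

Let $\Delta$ be testable, with $\Gamma=\mathbb Z^2$. For a primitive lag $d$, the *height along $d$* is the image in $\Gamma/\mathbb Zd\cong\mathbb Z$. By Theorem 4.1 the heights of $\Delta$ fill an interval $[-M,M]$. A primitive lag $v$ is *long* if $2v\in\Delta$.

**LEMMA 5.1.** *Let $n\in\{M,M+1\}$ and $0<h<n$. If the heights $h$ and $n-h$ carry only one lag each, these two lags are parallel.*

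*Proof.* Extend the Fejér kernel of degree $n-1$ from the circle $\ker\chi_d$ to $R\in Q$, and replace $R$ by its even part. Then $\nabla R$ vanishes on the subgroup of order $n$: at $0$ by evenness, and elsewhere because $R$ vanishes. If the two lags are $\delta$ and $\delta'$, the Fourier coefficient at $h$ modulo $n$ gives $(n-h)\delta-h\delta'=0$. □

**THEOREM 5.1.** *A testable set generating $\mathbb Z^2$ is listed.*

*Proof.* We use induction on $|\Delta|$, so restrictions of rank two to proper subgroups are listed.

*Step 1: lines.* By Theorem 4.1 the lags on a line through $0$ are $\pm v,\dots,\pm mv$. We claim that $v$ is primitive.

Suppose $v=(k,0)$ with $k\ge2$. Applied to $\Gamma/\mathbb Zv$, Theorem 4.1 shows that the top row meets every residue modulo $k$. Restrict to the group generated by that row and $v$. We may then assume that the lags off the axis are $\pm(C\times\{1\})$, with $\min C=0$.

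Along $(0,1)$ we have $M\ge2$, and the only lag of height $1$ is $(1,1)$. For $n\in\{M,M+1\}$ with $n\ge3$, Lemma 5.1 forces both $(n-1,0)$ and $(n-1,1)$ to be lags, so $k$ divides $n-1$. Hence $M=k=2$ and $C=\{0,1,2\}$. Modulo the triangle on $(2,0),(0,1),(2,1)$, the class $\{\pm(1,1)\}$ contradicts Corollary 3.1(b).

*Step 2: all heights along some primitive lag lie in $\{0,\pm1\}$.* Write the lags as $\pm(1,0),\dots,\pm(m,0)$ and $\pm(C\times\{1\})$, where $\min C=0$ and $\max C=c$. If $c=0$ we have a cross. Otherwise $|C|\ge2m-1$ by Corollary 3.1(a).

Use Lemma 5.1 along $(0,1)$ with $n=c+1$. If $c\ge2m+2$, the heights $m+1$ and $c-m$ violate it. If $C$ omits a point $i$ of $[0,c]$, we may assume $i\le c/2$ by reflection. Then $c\ge2m-1$ and $c+1-i>m$, so the heights $i$ and $c+1-i$ violate it. Thus $\Delta$ is a strip.

From now on $M\ge2$ along every primitive lag.

*Step 3: no long lag.* All lags are primitive. Those of even height along a lag $d$ are congruent to $d$ modulo $2\Gamma$, so they contain no triangle. By induction they lie on at most two lines. Hence $M\le3$.

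Take lags $d,d'$ of maximal absolute determinant as coordinate vectors, so that $\Delta\subset[-1,1]^2$. If the determinant is $2$, the other lags are among $(\pm\frac12,\pm\frac12)$, and $M=1$ along them.

If it is $3$, we may take $\Gamma=\mathbb Z^2+\mathbb Zv$ with $v=(\frac13,-\frac13)$. The other lags are among $\pm(1,1)$ and $\pm C$, where the class $C$ is a nonempty subset of $\{v,(\frac13,\frac23),(-\frac23,-\frac13)\}$. By Lemma 3.1, $C$ contains all three points. By Corollary 3.1(b), $(1,1)\notin\Delta$. Then $M=1$ along $v$. So this case does not occur.

*Step 4: one long direction.* Let its lags be $\pm(1,0),\dots,\pm(m,0)$, with $m\ge2$. The other lags $(i,j)$ are primitive. The restriction to even $j$ is listed and has odd $i$ off the axis, so it is a cross. After a shear, its only lags off the axis are $\pm\delta$, where $\delta=(1,2)$. In particular $|j|\le3$ on $\Delta$.

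The height along $\delta$ is $2i-j$. Its positive even values are $2,\dots,2m$, each attained once, on the axis. So $M\in\{2m,2m+1\}$. By Lemma 5.1 with $n=2m+1$,

$$\text{each of the heights }1,3,\dots,2m-1\text{ carries at least two lags.} \tag{5.1}$$

Suppose row $j=3$ is nonempty. In each of the restrictions to even $i$ and to even $i+j$, the positive values of $j$ are odd and form a progression $j_0,2j_0,\dots$. There is thus at most one such value. So rows $1$ and $3$ lie in different restrictions, and $i$ has constant parity on each of these rows.

By Step 2, applied to $j\in3\mathbb Z$, row $3$ is a single lag $\delta_3$. No lags of rows $1$ and $-1$ have equal height, since this would put some $\eta$ and $\delta-\eta$, of opposite parity, in row $1$. Then (5.1) requires $\pm\delta_3$ at both heights $1$ and $3$, which is absurd.

Hence row $3$ is empty, and row $1$ contains $[1-m,m]$ and is contained in $[-m,m+1]$. Lemma 3.5 forbids it to contain $[-2,2]$ or $[-1,3]$. So $m=2$ and the row is $[-1,2]$. Modulo the triangle on $(-1,1),(2,1),(1,2)$, of index three, both nonzero classes consist of four noncollinear points. This contradicts Corollary 3.1(c).

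*Step 5: at least two long directions.* Write $\Delta\cap2\Gamma=2\Delta'$. Then $\Delta'$ is listed, and $\Delta'\subset\Delta$ by Step 1. If the restriction of a listed set to a subgroup of index two has rank two, the group it generates contains twice the lattice, as the list shows. Applying this to the restrictions of $\Delta$ to $\mathbb Z\delta+2\Gamma$, for $\delta\in\Delta$, we find that $\Delta'$ generates $\Gamma$.

Suppose first that $\Delta'$ is a cross on the coordinate axes. Comparison with the list gives two facts.

- The restriction to even $i+j$ is a cross, $S(1,3)$, or $S(1,4)$. So the lags with $i,j$ odd, if any, are the four points $(\pm1,\pm1)$ and at most one opposite pair from $(\pm1,\pm3),(\pm3,\pm1)$.
- The restriction to even $j$ is a cross, $S(2,3)$, or the diamond, because $(0,2)$ is the only even point of row $2$. In the last two cases its lags off the axes are $(\pm1,\pm2)$, and $(3,0),(0,6)\notin\Delta$. The same holds with $i$ and $j$ exchanged.

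Assume that $(\pm1,\pm2)$ are lags. By Lemma 3.5, $(\pm1,\pm1)$ are not. The triangle on $(2,0),(\pm1,2)$ generates the subgroup $2i+j\equiv0\pmod4$, all of whose cosets meet $\Delta$. The class of $(0,1)$ is $\{(0,1),(\pm2,1)\}$ or a subset of $\{(0,1),(0,-3),(0,5)\}$. This class and its negative contradict Corollary 3.1(c). By symmetry $(\pm2,\pm1)$ are not lags either.

So either $\Delta$ is a cross or it contains $(\pm1,\pm1)$. In the latter case Corollary 3.1(a) makes both axes end at $\pm2$. A further lag, say $(-1,3)$, is impossible, since the height $3i+j$ would take the value $6$ but not $5$. Thus $\Delta$ is the diamond.

If $\Delta'$ is not a cross, we may assume that it contains the triangle on $(1,0),(0,1),(1,1)$. The three restrictions of index two are then strips or diamonds. Hence $\Delta$ contains all 19 lattice points of the hexagon with vertices $\pm(2,0),\pm(0,2),\pm(2,2)$. It contains more, by Corollary 3.1(c) with $L=2\Gamma$.

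So one of the three restrictions, say that to even $j$, is a strip with $\ell\ge4$ or a diamond. If it is a diamond, it contains $(2,4)$, and the restriction to even $i$ is a strip with $\ell\ge5$. Either way an edge of the hexagon is prolonged in $\Delta$, and by symmetry we may assume $(-1,2)\in\Delta$. This contradicts Lemma 3.5 with $v=(0,1)$, $w=(1,0)$, and $k=0$. □

## 6. Higher dimensions

A flat of rank two is called a *plane*. We need two facts about $\mathcal D$.

- Its lags represent all seven nonzero classes of $\mathbb Z^3/2\mathbb Z^3$.
- Its irreducible planes are six triangles, which cover it and are equivalent under permutations of $e_1,e_2,e_3,-e_1-e_2-e_3$. The lags outside the triangle on $e_1,e_2,e_1+e_2$ form the parallelograms $\pm(e_3+\{0,e_1,e_2,e_1+e_2\})$.

We also use the following observation. Let $F$ be irreducible, and let $\delta\ne\delta'$ be lags outside its span with $\delta-\delta'$ in its span. Then a lag set containing $F,\delta,\delta'$ and contained in their span is irreducible.

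**THEOREM 6.1.** *An irreducible testable set generating $\mathbb Z^n$, $n\ge3$, is $\mathcal D$.*

*Proof.* Take a counterexample with $|\Delta|$ least.

*Step 1: $n=3$.* By Lemma 3.3, every maximal irreducible proper flat $F$ has a class $C\neq F$ modulo $\langle F\rangle$ with $|C|\ge2$. By the observation, $F$ has rank $n-1$.

If $n\ge4$, minimality makes $F$ a copy of $\mathcal D$. For $\delta\in C$, restrict to $\langle F\rangle+\mathbb Z\delta$ and contract by $\mathbb Z\delta$. The result contains $F\cup(C-\delta)$ and equals $F$ by minimality. So $C-C\subset F$. Choose a triangle of $F$ containing a nonzero difference $\delta'-\delta$. Modulo this triangle, the class of $\delta$ has two or three points and is affinely independent. This contradicts Corollary 3.1(b).

Thus $n=3$, and every lag lies in an irreducible plane. Every irreducible plane $F$ has a class $C\ne F$ with $|C|\ge2$, and such a class is affinely dependent.

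*Step 2: the shortest lag on each line through $0$ is primitive.* By Theorem 5.1 it suffices to show that $\Gamma/L$ is torsion free when $L$ is generated by a plane.

Otherwise Theorem 4.1, applied to $\Gamma/L$, provides a restriction generating $L_1\oplus\mathbb Z\delta$, where $L$ has prime index in $L_1$. The group $L$ has a basis of lags, one of which is primitive in $L_1$. Contracting by that lag gives a planar set in which the shortest lag on some line is not primitive. This contradicts Theorem 5.1.

*Step 3: there is no long lag.* Let $v$ be long, let $F$ be an irreducible plane through $v$, and take $C$ as in Step 1. Then $L=\langle F\rangle$ has a basis $v,y$ with $y,y\pm v\in F$. The triangle on $2v,y\pm v$ generates a subgroup $L'$ of index two in $L$.

Since $|C|\ge3$, one of the two parts $C_1,C_2$ of $C$ modulo $L'$, say $C_1$, has at least two points. The restriction to $L'+\langle C_1\rangle$ is irreducible and omits $v$, so it is $\mathcal D$. Hence $C_1$ is a parallelogram having $2v$ as a diagonal or a side. The midpoints of its segments parallel to $v$ are lags, by Theorem 5.1 applied to planes through $v$.

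Suppose $2v$ is a diagonal. Then $C_1=\{z\pm v,z\pm y\}$ with $z\in\Delta$. Restrict to $L+\mathbb Zz$. The contractions by $z+y$ and by $z-y$ contain $v,2v,y,2y,v+y$, so both are diamonds. Thus every lag $av+by+cz$ has $|a|+|b|+|c|\le2$. Modulo the triangle on $y-v,z-y,z-v$, the class of $v$ is $\{v,y,z\}$. This contradicts Corollary 3.1(b).

So $2v$ is a side. Then $|C_2|\ge2$, and the same reasoning applies to $C_2$. Therefore

$$C=\{\delta_0,\delta_1\}+\{0,v,2v,3v\}.$$

For generic $x^*$, the set $L'^\perp\cup(x^*+L'^\perp)$ is a zero set, as in Corollary 3.1(b). It consists of four cosets of $L^\perp$, on which $\chi_v$ takes four distinct values. Lemma 3.2 gives a nonzero polynomial

$$b=\chi_{\delta_0}b_0(\chi_v)+\chi_{\delta_1}b_1(\chi_v),\qquad\deg b_i\le3,$$

with zero gradient on three of these cosets, including those of $0$ and $x^*$.

As $\delta_0,\delta_1,v$ are independent, $b_0$ and $b_1$ vanish at the three values of $\chi_v$. So they are multiples $c_0q,c_1q$ of one cubic with simple zeros. The remaining component of the gradient shows that $c_0\chi_{\delta_0}+c_1\chi_{\delta_1}$ vanishes at $0$ and $x^*$. This forces $b=0$, a contradiction.

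All lags are now primitive.

*Step 4: every irreducible plane is a triangle.* Otherwise some plane $F$ is $S(1,3)$ or $S(1,4)$, and it contains $\{-1,0,1\}^2$ in a basis of $L=\langle F\rangle$. Take $C$ as in Step 1. By minimality $\Gamma=L\oplus\mathbb Z\delta$ for $\delta\in C$. Use coordinates $(i,j,h)$, with $h=1$ on $C$.

Split $C$ according to the parity of $i+j$. A nonempty part and the diagonals $(1,\pm1,0)$ generate a subgroup of index two in $\Gamma$. The restriction to this subgroup cannot be $\mathcal D$, since by the first fact above one of its lags would lie in $2\Gamma$. So the restriction is reducible, and the part lies on a line parallel to a diagonal.

The contraction by either diagonal is listed, and the image of $F$ is a long direction. Thus each of $i+j$ and $i-j$ takes on $C$ either one value or an interval of at least three values. Since they have equal parity and $|C|\ge2$, neither is constant. So the two parts of $C$ are parallel to different diagonals, and each of $i\pm j$ takes exactly three values. After a shear, $C=\{0,1\}^2\times\{1\}$.

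Both contractions are therefore $S(2,3)$ or the diamond. In the coordinates $X=i+j-h$ and $Y=i-j$, every lag satisfies $|X|,|Y|\le2-|h|$. The points $(\pm2,\pm2,0)$ are not primitive. Hence $\Delta$ is one of the two sets of Lemma 3.6, a contradiction.

*Step 5: conclusion.* Let $e$ be a lag, let $F$ be a triangle through $e$, and take $C$ as in Step 1. Three collinear points of $C$ would span an irreducible plane other than a triangle. So $|C|\ge4$ and $C$ is not collinear. By Lemma 3.4, for each lag of $F$ two points of $C$ differ by a multiple of that lag, and hence by the lag itself. In particular, $e$ lies in $t\ge2$ triangles.

The contraction $G_e$ by $\mathbb Ze$ has no long lag, because each plane through $e$ contributes one opposite pair. It is not a cross, because the image of $C$ has two points on a line parallel to the image of $F$. So $G_e=S(1,\ell)$ with $2\le\ell\le4$. Call a direction of $G_e$ *doubled* if it comes from a triangle. The number of opposite pairs of lags is

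$$\nu=\ell+2+t. \tag{6.1}$$

Suppose that, for some $e$, an endpoint of the outer row of $G_e$ is doubled. Take $F$ to be the corresponding triangle. Along that endpoint, $G_e$ has two points at height $1$ and at most one at each greater height. So $C$ has height $1$ and consists of two pairs differing by $e$. The other two lags of $F$ also occur as differences, so in a suitable basis

$$F=\{0,\pm e_1,\pm e_2,\pm(e_1+e_2)\},\qquad C=e_3+\{0,e_1,e_2,e_1+e_2\}.$$

As $\Delta\neq\mathcal D$, Theorem 4.1 gives a lag $ie_1+je_2+2e_3$. Lattice convexity of $G_{e_1}$ and $G_{e_2}$ yields $0\le i,j\le2$. This lag is then $\delta+\delta'$, where $\delta,\delta'\in C$ are equal or differ by a lag. That contradicts Step 3 or Step 4.

So no endpoint is doubled for any $e$. By (6.1), $(\nu,\ell,t)$ is $(7,3,2)$, $(8,4,2)$, or $(9,4,3)$, and it is therefore the same for all $e$. The number of triangles is $\nu t/3$, so $\nu=9$ and the axis of every $G_e$ is doubled.

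Take $F$ corresponding to the axis of some $G_e$. Then $\Delta=F\cup C\cup-C$. For each lag $e'\in F$, the image of $F$ must be the axis of $G_{e'}=S(1,4)$, so $C$ meets four lines parallel to $e'$.

On the other hand, for $\delta\in C$ the strip $G_\delta$ contains $F\cup(C-\delta)$. Every triangle in a strip has a lag on the axis. So $C$ meets at most three lines parallel to some $e'\in F$. This contradiction completes the proof. □

The irreducible summands of a testable set are restrictions of it. Theorems 4.1, 5.1, and 6.1 therefore show that (a) implies (c) in Theorem 2.1.

## 7. Sufficiency

Let $\mathcal S\supset E$ be the cone on which all clique matrices are positive semidefinite. These matrices equal the identity at Haar measure, so (b) is equivalent to $E=\mathcal S$. This property passes to direct sums by taking product measures. For segments it is the Carathéodory–Toeplitz theorem, and for $\mathcal D$ it is proved in the Appendix.

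**THEOREM 7.1.** *$E=\mathcal S$ for the strips of Theorem 2.1 and for the diamond.*

*Proof.* It suffices to show that the zero set $Z$ of each nonzero $P\in Q$ lies in that of a nonzero polynomial supported on a clique. Indeed, every boundary point of $E$ is represented by a measure on such a $Z$, and then has a singular clique matrix. A segment from Haar measure to a point of $\operatorname{int}\mathcal S$ therefore cannot leave $E$.

*Strips.* Write $P=a(z)+\operatorname{Re}(b(z)w)$, where $|z|=|w|=1$. The case $b=0$ is the Fejér–Riesz theorem, so let $b\ne0$. The polynomial $D=a^2-|b|^2$ is nonnegative, of degree at most $\max(2m,\ell-1)$.

If $D\ne0$, then $Z$ consists of $s$ circles $z=\text{const}$ and $t$ isolated points. They lie over zeros of $D$ of order at least four and two, respectively, so $2s+t\le\deg D$. There is a clique with two rows and $\min(2m+2,\ell+1)$ points, and vanishing on $Z$ imposes at most $2s+t$ linear conditions on its polynomials. We are done unless $\ell=2m-1$ and $2s+t=2m$.

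In that case, and also when $D=0$, we have $D=c^2$ for a real trigonometric polynomial $c$ of degree at most $m$. Thus $(a+c)(a-c)=|b|^2$ with $a\pm c\ge0$. Distributing the zeros of $b$ between the two factors gives Laurent polynomials $p,q$ with

$$|p|^2=\tfrac12(a+c),\qquad |q|^2=\tfrac12(a-c),\qquad b=2p\bar q.$$

Then $P=|pw+q|^2$. Comparison of extreme frequencies shows that $pw+q$ is supported on a clique.

*The diamond.* If $|Z|\le4$, use the clique $\{0,\pm e_1,\pm e_2\}$. Otherwise $\hat P(s,t)=P(s+t,s-t)$ has at least ten zeros. In half-angle coordinates it is a nonnegative form of bidegree $(4,4)$ on $\mathbb P^1\times\mathbb P^1$, singular at these zeros. An irreducible curve of this bidegree has arithmetic genus nine, hence at most nine singular points. So $\hat P$ is reducible over $\mathbb C$.

Consider its real irreducible factors. Indefinite factors occur to even powers. A factor that splits over $\mathbb C$ is, up to sign, a sum of two squares. Any other factor is semidefinite, of even bidegree, and has degree at most two in one pair of variables. Up to sign, such a form is a sum of squares [3, § 7]. Hence $\hat P$ is a sum of squares.

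Some nonzero $f$ with frequencies in $\{-1,0,1\}^2$ therefore vanishes on the zeros of $\hat P$. So do $f(s,t)\pm f(s+\pi,t+\pi)$, one of which is nonzero. In the original variables these have frequencies in $\{0,\pm e_1,\pm e_2\}$ and in $\{\pm\frac12\}^2$. The latter set is a translate of the clique $\{0,1\}^2$. □

## 8. Conclusions

For integer lags and full spectral support, Theorem 2.1 gives the exact range of the matrix test in [2]. If any matrix linear in the correlations decides (BWCQ), the clique matrices already do. Outside the list, no increase in matrix size helps. Descriptions with auxiliary variables and proper spectral supports are different questions and are not classified here.

## Appendix

The proof below describes the convex hull of an elliptic normal curve through square roots of its line bundle. For spectrahedral descriptions of this kind see Kummer and Sinn [6]. We use Riemann–Roch, and the fact that a line bundle of degree at least three on an elliptic curve is projectively normal [5, Chap. IV].

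**THEOREM.** *$E=\mathcal S$ for $\Delta=\mathcal D$.*

*Proof.* Every clique is a translate of a subset of a chain $\{0,e_i,e_i+e_j,e_1+e_2+e_3\}$, and these chains are equivalent by symmetry. Since $\mathcal S$ is the convex hull of its boundary, it suffices to show that a dense part of $\partial\mathcal S$ lies in $E$.

For a chain $\Lambda$, the polynomial $\det M_\Lambda$ is irreducible: it is monic in $r(0)$ and specializes over $\mathbb C$ to $r(0)^4-t_1t_2t_3t_4$. Let $m_i$ be the principal minors of order three, and put

$$\Phi=m_1m_2m_3m_4\prod_\pm\big(\sqrt{m_1}\pm\sqrt{m_2}\pm\sqrt{m_3}\pm\sqrt{m_4}\big).$$

This polynomial is nonzero at the singular Gram matrix of the unit edge vectors of a generic closed quadrilateral in $\mathbb R^3$. So $\det M_\Lambda=\Phi=0$ has codimension at least two. We need only treat $r\in\mathcal S$ with $\det M_\Lambda(r)=0\ne\Phi(r)$.

Label the characters of $\Lambda$ as $z_1,\dots,z_4$, so that those of $\mathcal D$ are the $z_i/z_j$ and $(z_1z_2/z_3z_4)^{\pm1}$. The kernel of $M_\Lambda(r)$ gives $p=\sum a_iz_i$ with $r(p/z_j)=0$ for all $j$. Since $|a_i|^2$ is proportional to $m_i$, all the $a_i$ and all the sums $\sum\pm|a_i|$ are nonzero.

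Put $p^*=\sum\bar a_i/z_i$. The equations $p=z_1z_2z_3z_4\,p^*=0$ define a plane cubic $X\subset\mathbb P^3$. It meets the coordinate planes in the six smooth points $P_{ij}$ where $z_i=z_j=0$. A singular point elsewhere would give $\sum\pm|a_i|=0$, so $X$ is smooth. The divisor of $z_i$ is $\sum_{j\neq i}P_{ij}$.

The map $z_i\mapsto1/\bar z_i$ is a real structure on $X$ that exchanges $P_{ij}$ with the point of complementary indices. Its real points are the zeros of $p$ on $T$. They exist, because $r(|p|^2)=0$ and $M_\Lambda(r)\succeq0$ imply that each $|a_i|$ is at most the sum of the others.

Now use the two cliques with characters

$$\Lambda_1=\{z_1z_2,\ z_3z_4,\ z_1z_3,\ z_1z_4\},\qquad \Lambda_2=\{z_1z_2,\ z_3z_4,\ z_1z_3,\ z_2z_3\}.$$

Each is linearly independent on $X$, since a quadric containing $X$ is divisible by $p$. After division by $z_1z_2$, they are bases of the Riemann–Roch spaces $\mathcal L(D_1)$ and $\mathcal L(D_2)$, where

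$$D_1=2P_{12}+P_{23}+P_{24},\qquad D_2=2P_{12}+P_{14}+P_{24}.$$

We have $D_1\not\sim D_2$ and $D_1+\bar D_1=D_2+\bar D_2=:D$. The divisors of $z_1z_2/z_3z_4$, $z_1/z_2$, and $z_3/z_4$ show that $\bar D_i\sim D_i$.

Restriction to $X$ maps $V\otimes\mathbb C$ into the eight-dimensional space $\mathcal L(D)$. It is onto, by projective normality of $D_1$. Its kernel has dimension seven, so it is spanned by the $p/z_j$ and $p^*z_j$, which satisfy only one relation. Thus $r$ descends to $\mathcal L(D)$, and $r(|q|^2)\ge0$ for $q\in\mathcal L(D_1)\cup\mathcal L(D_2)$.

Let $f$ span an extreme ray of the cone of real elements of $\mathcal L(D)$ that are nonnegative on $X(\mathbb R)$. Let $2B$ be its divisor of real zeros. If $\deg B\le3$, then $\dim\mathcal L(D-2B)\ge2$ and $f$ can be perturbed in both directions. Hence $\operatorname{div}f+D=2B$.

Choose $q\in\mathcal L(D_1)$ with $B_1=\operatorname{div}q+D_1$ real. The function $f/|q|^2$ is nonnegative and has divisor $2(B-B_1)$. In a real Weierstrass model $y^2=x^3+\cdots$, the nonzero real two-torsion classes correspond to the real roots $e$ of the cubic. A real function whose divisor is twice a real divisor in such a class has the form $\pm(x-e)g^2$ with $g$ real. It has constant sign only when $e$ is the least root.

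So at most two classes of $B$ are possible. The classes of $D_1$ and $D_2$ both arise from nonnegative functions, so they are these two. Consequently $f=|q'|^2$ for some $q'\in\mathcal L(D_1)\cup\mathcal L(D_2)$, and $r(f)\ge0$. It follows that $r$ is nonnegative on $Q$, that is, $r\in E$. □
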